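\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tR}{\widetilde{\mathcal{R}}}
\newcommand{\mg}{\operatorname{mar}}
\newcommand{\Enc}{\operatorname{Enc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\viol}{\operatorname{viol}}
\newcommand{\rec}{\mathrm{rec}}
\newcommand{\code}{\mathrm{code}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
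\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bphi}{\boldsymbol{\varphi}}

\title{Non-Asymptotic Bounds for Robust Overfitting\\ under $\ell_1$ Norm Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether $\ell_1$ control of the weights makes adversarial training generalize against $\ell_\infty$ attacks. For linear predictors it does, with a sample size logarithmic in the dimension $d$. We show that one hidden layer destroys this property. For ReLU networks with $\ell_1$ path norm $K$, we construct a robustly separable distribution on which \emph{every} global solution of adversarial training has adversarial test error at least $0.97$, with as many as $dK^2/\operatorname{polylog}(d)$ samples. The result holds at every depth and every width at least $d$, for the constrained, penalized and minimum-norm estimators, when $K$ lies between $\operatorname{polylog}(d)$ and $\sqrt d$. An upper bound shows that this sample size is sharp up to logarithmic factors at each fixed depth. At fixed depth, $O(K^2\log d)$ samples already give these estimators a small natural error, and give their bagged version a small adversarial error.
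\end{abstract}

\section{Introduction}

Adversarial training fits a model to the worst perturbation of each training input. It is a standard defense against adversarial examples, but the robustness it achieves on the sample transfers poorly to new data. On CIFAR-10, an adversarial training accuracy of about $96\%$ can come with an adversarial test accuracy of $47\%$ \citep{madry,yin}. We call this gap robust overfitting.

One proposed remedy is to control the weights in the norm dual to the attack. Yin, Ramchandran and Bartlett \citep{yin} proved that an $\ell_1$ constraint removes the polynomial dependence on dimension for linear classifiers under $\ell_\infty$ attacks. They obtained a similar result for a surrogate loss of one-hidden-layer networks, and suggested $\ell_1$ constraints as a way to improve robust generalization. In the absence of attacks, networks with bounded $\ell_1$ path norm do need only logarithmically many samples in the dimension, whatever their width \citep{neyshabur,golowich}. For the true adversarial loss, the bounds in \citep{awasthi,mustafa,liu,xiaoA,xiaoB} involve the width, the dimension, or other norms of the weights and data. This leaves a basic question. Does adversarial training with $\ell_1$ path norm control generalize from $\operatorname{poly}(K,\log d)$ samples, where $K$ is the norm and $d$ is the input dimension?

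A lower bound on Rademacher complexity cannot answer this question. It shows that the class contains a network that overfits, but training need not select that network. Nor can a minimax lower bound answer it, because the problem is learnable from few samples by other means (Proposition~\ref{prop:bag}). One has to analyze the actual solutions of the training problem. Table~\ref{tab:compare} compares our result with the closest earlier lower bounds.

\begin{table}[ht]
\centering
\caption{Earlier lower bounds and the present one.}\label{tab:compare}
\begin{tabular}{lll}
\toprule
 & Model & What is bounded below\\
\midrule
Yin et al.\ \citep{yin} & networks, Euclidean-type norms & Rademacher complexity\\
Montasser et al.\ \citep{mhs} & specially built VC classes & risk of every proper learner\\
Feldman \citep{feldman} & specially built convex losses & risk of some minimizer\\
Burla and Livni \citep{burla} & specially built convex losses & risk of every minimizer\\
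This paper & fully connected networks, $\ell_1$ norm & risk of every minimizer\\
\bottomrule
\end{tabular}
\end{table}

We answer the question in the negative and find the correct sample size. Our contributions are the following.
\begin{itemize}
\item We prove that every global solution of adversarial training can have adversarial error at least $0.97$ at sample size $dK^2/\operatorname{polylog}(d)$, although a network in the class has adversarial error zero. The loss, architecture and attack are the standard ones, and only the distribution is constructed. One distribution serves all depths, all widths at least $d$, and three forms of norm control.
\item We prove an upper bound that matches up to logarithmic factors at fixed depth. The factor $d$ appears when the attack level $\varepsilon$ crosses the order $1/K$.
\item When $K$ is polylogarithmic in $d$, these results give an exponential gap in sample size between natural and robust generalization of the same estimator. They give the same gap between adversarial training and its bagged version.
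\end{itemize}
Table~\ref{tab:summary} collects the sample sizes.

\begin{table}[ht]
\centering
\caption{Sample sizes for a small constant error on robustly separable distributions, at fixed depth and for $\operatorname{polylog}(d)\le K\le\sqrt d$. Here $C$ is a large constant and $\widetilde\Theta$ hides powers of $\log d$.}\label{tab:summary}
\begin{tabular}{llll}
\toprule
Estimator & Error & Attack level & Sample size\\
\midrule
adversarial training & adversarial & $C/K\le\varepsilon\le 1/C$ & $\widetilde\Theta(dK^2)$\\
adversarial training & adversarial & $\varepsilon\le 1/(2K)$ & $O(K^2\log d)$\\
adversarial training & natural & $\varepsilon\le1$ & $O(K^2\log d)$\\
bagged adversarial training & adversarial & $\varepsilon\le1$ & $O(K^2\log d)$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:setup} defines the risks and estimators, and Section~\ref{sec:main} states the main bounds. Section~\ref{sec:ex} treats minimum-norm and bagged estimators. Sections~\ref{sec:rel} and~\ref{sec:con} discuss earlier work and open problems. All proofs are in the Appendix.

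\subsection*{Notation}
We write $[N]=\{1,\dots,N\}$ and $\sigma(u)=\max\{u,0\}$. The relation $a\lesssim b$ means $a\le Cb$ for a universal constant $C$, whose value may change between occurrences. For binary strings, $|b|$ is the number of ones and $\dist$ is the Hamming distance. For a matrix, $|A|$ is the entrywise absolute value.

\section{Problem setup}\label{sec:setup}

\subsection{Adversarial risk}
Let $(X,Y)$ have distribution $P$ on $[-1,1]^d\times\{-1,1\}$, and let $P_n$ be the empirical distribution of $n$ independent copies. For a continuous $f$ and $0<\varepsilon\le1$, the adversarial margin is
\[
\mg_f(\bx,y)=\min_{\|\bx'-\bx\|_\infty\le\varepsilon}yf(\bx').
\]
The adversarial error of $f$ is $P\{\mg_f(X,Y)\le0\}$. The natural and adversarial hinge risks are
\[
\cR_P(f)=\E\,\sigma\big(1-Yf(X)\big),\qquad \tR_P(f)=\E\,\sigma\big(1-\mg_f(X,Y)\big).
\]
Each risk bounds the corresponding error from above.

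\subsection{Feedforward neural networks with norm constraints}
A network with $L\ge1$ hidden layers and parameter $\theta=(A_0,\dots,A_L)$ computes
\[
f_\theta(\bx)=A_L\sigma\big(A_{L-1}\cdots\sigma(A_0\bx)\big)\in\mathbb R .
\]
As in \citep{yin,golowich,xiaoA}, there are no bias terms. The mass of a path from an input to the output is the product of the absolute weights along it. The path norm is the total mass,
\[
\|\theta\|=|A_L|\,|A_{L-1}|\cdots|A_0|\,\one .
\]
Let $\NN(W,L,K)$ be the set of functions $f_\theta$ with at most $W$ units in each hidden layer and $\|\theta\|\le K$. These functions are $K$-Lipschitz for the $\ell_\infty$ norm. Bounding the product of the $\ell_\infty$ operator norms of the layers by $K$ gives the same class, as one sees by rescaling each hidden unit to have incoming mass one \citep{neyshabur}. Thus $\NN(W,L,K)$ is the bias-free form of the class in \citep{jiao,liu}. Throughout, $\Delta=L+\log(2d)$.

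\subsection{Adversarial training}
We study three problems, each posed over all parameters of depth $L$ and width at most $W$:
\begin{align}
&\text{minimize }\ \tR_{P_n}(f_\theta)\quad\text{subject to }\|\theta\|\le K;\label{eq:con}\\
&\text{minimize }\ \tR_{P_n}(f_\theta)+\lambda\|\theta\|;\label{eq:pen}\\
&\text{minimize }\ \|\theta\|\quad\text{subject to }\tR_{P_n}(f_\theta)=0.\label{eq:min}
\end{align}
A solution always means a global minimizer. Up to scaling, problem \eqref{eq:min} maximizes the smallest adversarial margin on the sample among networks of unit norm.

\section{Non-asymptotic error bounds}\label{sec:main}

\subsection{Every adversarial estimator can overfit}

\begin{theorem}\label{thm:lower}
There is a universal constant $C_0$ with the following property. Suppose that $d\ge C_0$ and
\begin{equation}\label{eq:range}
\log^{C_0}d\le K\le\sqrt d,\qquad \frac{C_0}{K}\le\varepsilon\le\frac1{C_0},\qquad K^2\log^{C_0}d\le n\le\frac{dK^2}{\log^{C_0}d}.
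\end{equation}
Then there is a finitely supported distribution $P$ for which both statements below hold.
\begin{enumerate}
\item[(a)] For all $L\ge1$ and $W\ge d$, some $f^\circ\in\NN(W,L,K)$ has $\mg_{f^\circ}(X,Y)\ge1-1/n$ almost surely.
\item[(b)] With probability at least $1-1/n$, simultaneously for all $L\ge1$, $W\ge d$ and $0<\lambda\le1/(1600K)$, each of \eqref{eq:con}--\eqref{eq:min} has a solution, and every solution $\widehat f_n$ satisfies
\[
P\{\mg_{\widehat f_n}(X,Y)\le-1\}\ge0.97 .
\]
Moreover, every solution has path norm at most $2K$ and $\tR_{P_n}(\widehat f_n)\le1/n$.
\end{enumerate}
\end{theorem}

Taking $K=\log^{C_0}d$ rules out any sample size bound of the form $\operatorname{poly}(K)\,d^{1-c}$ with $c>0$, however ties between solutions are broken. The range of $\lambda$ extends to the level at which the penalty of $f^\circ$ is a constant. In particular, it contains the usual choice $\lambda\asymp\sqrt{(\log d)/n}$ when $d$ is large.

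The proof has three parts. First, a small portion of the distribution forces every optimal network to collapse to one hidden layer and to dominate a network that is wired like a prescribed graph. Attacking the latter is a maximum weight independent set problem. Second, optimality forces the remaining free weights to store error-correcting encodings of the set of observed examples. Third, the graph checks a probabilistically checkable proof that the current input is absent from this set. The attacker supplies the proof through the perturbation. At training points no such proof exists, while at unobserved points it changes the sign of the output.

The failure does not show on unperturbed data.

\begin{corollary}\label{cor:nat}
In the setting of Theorem~\ref{thm:lower}, fix $L$. With probability at least $0.99-1/n$, every solution in part (b) also satisfies $\cR_P(\widehat f_n)\lesssim K\sqrt{\Delta/n}$.
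\end{corollary}

\subsection{A matching upper bound}

\begin{theorem}\label{thm:upper}
For every $P$, every $W,L,K\ge1$, every $\varepsilon\le1$ and every $n\ge3$,
\[
\E\sup_{f\in\NN(W,L,K)}\big|\tR_P(f)-\tR_{P_n}(f)\big|\lesssim K\sqrt{\frac{d\Delta}{n}}\,\log^3n .
\]
\end{theorem}

Hence, at fixed depth, the upper limit on $n$ in \eqref{eq:range} can be improved by logarithmic factors at most. In the worst case, selecting the network of least norm needs essentially as many samples as selecting an arbitrary network of norm $O(K)$ that fits the data.

\section{Examples}\label{sec:ex}

\subsection{The minimum-norm estimator}
Fix $L$ and $W\ge d$. Call $P$ separable if some member of $\NN(W,L,K)$ has adversarial margin at least one almost surely. Let $n^\star$ be the least integer such that, for all $n\ge n^\star$ and all separable $P$, with probability at least $0.9$ every solution of \eqref{eq:min} has adversarial error at most $0.1$.

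\begin{corollary}\label{cor:sample}
If $K\ge1$ and $\varepsilon\le1/(2K)$, then $n^\star\lesssim K^2\Delta$. There is a universal constant $C_1$ such that, if $d\ge C_1$, $\log^{C_1}d\le K\le\sqrt d$ and $C_1/K\le\varepsilon\le1/C_1$, then
\[
\frac{dK^2}{\log^{C_1}d}\le n^\star\lesssim dK^2\Delta\log^6(dK\Delta).
\]
\end{corollary}

Multiplying the attack level by a constant can therefore multiply the required sample size by almost $d$.

\subsection{The bagged estimator}
Let $n=2m-1$. For each $I\subset[n]$ of size $m$, let $\widehat f_I$ solve \eqref{eq:con} on the subsample indexed by $I$, according to a fixed measurable rule. Let $\bar f_n$ be the average of these functions. It is a wider network of depth $L$ with path norm at most $K$. The following bound adapts the leave-one-out argument of Montasser \citep{montasser}. We include it to show that Theorem~\ref{thm:lower} reflects a defect of the estimator rather than a lack of information.

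\begin{proposition}\label{prop:bag}
For every $P$ and $\varepsilon\le1$,
\[
\E\,\tR_P(\bar f_n)-\inf_{f\in\NN(W,L,K)}\tR_P(f)\lesssim K\sqrt{\Delta/n}.
\]
\end{proposition}

At the largest sample sizes in Theorem~\ref{thm:lower} and at fixed depth, $\bar f_n$ has expected adversarial error at most $d^{-1/2}\operatorname{polylog}(d)$.

\section{Related work}\label{sec:rel}

Adversarial Rademacher complexity was introduced in \citep{yin,khim}. Upper bounds for the true adversarial loss of networks appear in \citep{awasthi,mustafa,xiaoA,xiaoB}. The bound of \citep{xiaoB} is logarithmic in the width, but it uses spectral norms, entrywise $\ell_1$ norms and the Euclidean size of the perturbed inputs. It is consistent with Theorem~\ref{thm:lower}. Liu, Jiao, Wang and Huang \citep{liu} bound the adversarial excess risk of the norm-constrained estimator in fixed dimension. Our proof of Theorem~\ref{thm:upper} uses the discretization of the perturbation ball from \citep{mustafa,liu}, and the first claim of Corollary~\ref{cor:sample} uses the Lipschitz comparison of natural and adversarial losses in \citep{liu}. Tsilivis et al.\ \citep{tsilivis} study which regularizer suits a given attack, with theory for linear models.

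Schmidt et al.\ \citep{schmidt} give an information-theoretic gap between natural and robust learning in a Gaussian model. Montasser, Hanneke and Srebro \citep{mhs} construct VC classes that no proper learner can learn robustly. Improper learners attain the standard dependence on VC dimension \citep{montasser,hanneke}. Our lower bound concerns a standard class of networks and its usual training problems.

In stochastic convex optimization, learnability does not imply that empirical minimizers generalize \citep{sss}. Feldman \citep{feldman} used codes to show that some minimizer needs a number of samples linear in the dimension. Burla and Livni \citep{burla} obtained such a result for all minimizers. We borrow from them the idea of a maximum over messages that links a record of the sample to its codeword. In those works the loss and the parameter space are designed for the purpose. Here the data must force a fully trainable network to build the mechanism itself, and the maximum must be computed by an $\ell_\infty$ attack. The passage from proof checking to independent sets goes back to \citep{fglss}, and a connection between attacks on one-hidden-layer networks and maximum cut appears in \citep{raghunathan}.

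\section{Conclusions}\label{sec:con}

Control of the $\ell_1$ path norm does not give adversarial training a sample size logarithmic in the dimension. In the range considered, the worst-case sample size is $dK^2$ up to logarithmic factors at each fixed depth, and the lower bound applies to every global solution.

The distribution is a worst-case construction that depends on $n$, and exact optimality matters: the good network $f^\circ$ comes within $1/n$ of the optimal value of \eqref{eq:con}. Our results therefore do not determine what gradient methods or early stopping achieve. We have also not treated bias terms, or Euclidean attacks combined with weight decay. The latter would need a different argument, since ours uses the polyhedral structure of the $\ell_1$ norm.

\appendix

\section{Auxiliary lemmas}

The first five lemmas are known results.

\begin{lemma}[\citep{golowich}; see also {\citep[Lemma 2.3]{jiao}}]\label{lem:rad}
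For $\bx_1,\dots,\bx_m\in[-2,2]^d$ and independent uniform signs $s_i$,
\[
\E\sup_{f\in\bigcup_W\NN(W,L,K)}\sum_{i=1}^m s_if(\bx_i)\lesssim K\sqrt{m\Delta}.
\]
\end{lemma}

\begin{lemma}[{\citep[Theorem 4.4]{rv}}]\label{lem:rv}
There is a universal $c>0$ with the following property. Let $\mathcal F$ be a class of $[-1,1]$-valued functions on $m$ points, and let $0<t<1/2$ and $0<\eta<1$. If $v\ge1$ bounds the fat-shattering dimension of $\mathcal F$ at scale $c\eta t$, then
$\log\mathcal N(t,\mathcal F,\|\cdot\|_\infty)\lesssim v\log(m/t)\log^\eta(2m)$.
\end{lemma}

\begin{lemma}[\citep{spielman}]\label{lem:code}
There is a universal $\delta_0\in(0,1)$ such that for every $N$ there is a map $\Enc:\{0,1\}^N\to\{0,1\}^h$ with $N\le h\lesssim N$ and the following properties. It is computed by a Boolean circuit of size $O(N)$. The first $N$ bits of $\Enc(b)$ are $b$. Distinct codewords have distance at least $\delta_0h$.
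\end{lemma}

\begin{lemma}[Short proofs of proximity \citep{bs,dinur}; see also \citep{mie}]\label{lem:pcp}
For each $\delta\in(0,1)$ there are constants $Q$ and $C$ with the following property. For every Boolean circuit of fan-in two and size $s$, inputs included, there is a nonempty list of at most $Cs\log^C(2s)$ constraints on the input bits and on auxiliary bits, each involving at most $Q$ bits, such that:
\begin{enumerate}
\item[(i)] every accepted input extends to an assignment satisfying all constraints;
\item[(ii)] an assignment violates at least half of the constraints if its input part differs from every accepted input in at least a $\delta$ fraction of the positions.
\end{enumerate}
\end{lemma}

\begin{lemma}[Hoffman's bound \citep{hoffman}]\label{lem:hoff}
Let $\mathcal K$ be a polyhedron and let $\Phi$ be a maximum of finitely many affine functions, with $\Phi\ge0$ on $\mathcal K$. If $\mathcal Z=\mathcal K\cap\{\Phi=0\}$ is nonempty, there is $H<\infty$ such that every $x\in\mathcal K$ lies within distance $H\Phi(x)$ of $\mathcal Z$.
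\end{lemma}

The next lemma reduces all depths to one hidden layer.

\begin{lemma}\label{lem:depth}
For every network $\theta$ there are finitely many vectors $\ba_i$ and signs $s_i$ such that $D:=\|\theta\|-\sum_i\|\ba_i\|_1\ge0$ and, for all $\bx$,
\[
|f_\theta(\bx)|\le\sum_i\sigma(\ba_i\cdot\bx),\qquad
\Big|f_\theta(\bx)-\sum_is_i\sigma(\ba_i\cdot\bx)\Big|\le D\|\bx\|_\infty .
\]
\end{lemma}

\begin{proof}
Set the negative entries of $A_1,\dots,A_{L-1}$ to zero. Each hidden unit of the pruned network is a nonnegative combination of first-layer units. Expanding the output over the last hidden layer gives $\sum_is_i\sigma(\ba_i\cdot\bx)$, where $s_i$ is the sign of an output weight and $\sum_i\|\ba_i\|_1$ is the path norm after pruning. By induction over the layers, pruning can only increase the value of a hidden unit. This gives the first inequality.

The absolute value of any unit is at most its incoming mass times $\|\bx\|_\infty$. A second induction then shows that pruning changes a unit, or the output, by at most its lost incoming mass times $\|\bx\|_\infty$. This gives the second inequality.
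\end{proof}

\section{Construction of the distribution}\label{app:con}

We multiply inputs by $R=1/\varepsilon$ and first-layer weights by $\varepsilon$. Inputs then lie in $[-R,R]^d$, the attack radius is one, the norm budget is $k=\varepsilon K$, and the penalty satisfies $\lambda\le1/(1600k)$. Both $R$ and $k$ are at least $C_0$. We keep this scale until the end of Appendix~\ref{app:lower}.

Let $T$ be a power of two with $c_0K^2/2<T\le c_0K^2$, and let $N=\lceil100n/T\rceil$. The universal constant $c_0$ is chosen small, and then $C_0$ is chosen large. Let $\Enc$, $h$ and $\delta_0$ come from Lemma~\ref{lem:code}, and put $\rho=4/(\delta_0N)$. Then $4\le\rho N\le\rho h\lesssim1$.

\subsection{A constraint system}

\begin{lemma}\label{lem:csp}
There is a system of at most $CN\log^C(2N)$ Boolean constraints $\psi$, each on at most $Q=O(1)$ variables, with positive weights $\omega_\psi$ of sum $5$. Its variables include input variables $u,v\in\{0,1\}^h$. Write $\viol$ for the total weight violated by an assignment. Then:
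\begin{enumerate}
\item[(i)] if $b,b'\in\{0,1\}^N$ have disjoint supports, some assignment with $(u,v)=(\Enc(b),\Enc(b'))$ has $\viol=0$;
\item[(ii)] if $\viol=0$, then $u$ is a codeword;
\item[(iii)] if $b_i=1$ and $1_i$ is the indicator string of $i$, every assignment satisfies
\[
\viol+\rho\dist(u,\Enc(b))+\rho\dist(v,\Enc(1_i))\ge2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
A circuit of size $O(N)$ checks that $u$ and $v$ encode their own first $N$ bits and that these two prefixes have disjoint supports. Apply Lemma~\ref{lem:pcp} with $\delta=\delta_0/4$, and share weight $4$ equally among the resulting constraints. Add a new variable and a constraint for each gate, and a constraint requiring acceptance. Share weight $1$ equally among these. Then (i) and (ii) hold.

In (iii), the pair $(\Enc(b),\Enc(1_i))$ has distance at least $\delta_0h$ from every accepted input. If $(u,v)$ has distance at least $\delta_0h/2$ from this pair, the distance terms contribute at least $2$. Otherwise $(u,v)$ differs from every accepted input in at least a $\delta_0/4$ fraction of its $2h$ positions, so $\viol\ge2$.
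\end{proof}

\subsection{A weighted graph}
Discard auxiliary variables that occur in no constraint. For each variable $\nu$ set
\[
\omega_\nu=2^Q\sum_{\psi\ni\nu}\omega_\psi+\rho\,\one\{\nu\text{ is an input variable}\},
\]
and define
\[
B=\sum_\nu\omega_\nu+\sum_\psi\omega_\psi,\qquad \tau=B+2\rho h-2 .
\]
The graph $(V,E)$ has four kinds of vertices $j$, each with a capacity $\omega_j$.
\begin{itemize}
\item Each variable $\nu$ has two adjacent \emph{value vertices} $[\nu=0]$ and $[\nu=1]$, of capacity $\omega_\nu$.
\item Each satisfying local assignment of a constraint $\psi$ has a \emph{constraint vertex} of capacity $\omega_\psi$. It is adjacent to the value vertices that contradict it.
\item Each $i\in[N]$ has a \emph{record vertex} $\langle i\rangle$ of capacity $\rho$, adjacent only to $[u_i=0]$.
\item A \emph{switch} $o$ of capacity $\tau$ is adjacent to all value and constraint vertices.
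\end{itemize}
Give the edge $e=\{j,l\}$ the weight $c_e=\min\{\omega_j,\omega_l\}$, and let $D_j=\sum_{e\ni j}c_e$. Charge each edge to its constraint or record endpoint if it has one, and otherwise to a value endpoint. Each vertex is charged $O(1)$ times. Therefore
\begin{equation}\label{eq:size}
|V|+|E|\le CN\log^C(2N),\qquad\sum_j(\omega_j+D_j)\lesssim1 .
\end{equation}
Partition $V$ into four independent sets $V_1,\dots,V_4$: the vertices $[\nu=0]$, the vertices $[\nu=1]$, the constraint and record vertices, and the switch. Each class meets at least $N$ edges of weight at least $\rho$. Let $J_\rec$ be the set of record vertices, and let $J_\code$ be the set of value vertices of $u_1,\dots,u_h$.

For $\gamma\in\mathbb R^V$ define
\[
\Psi(\gamma)=\max_{U\subset V}\Big\{\sum_{j\in U}\gamma_j-2\sum_{e\subset U}c_e\Big\}.
\]
This is at least the $\gamma$-weight of any independent set.

\begin{lemma}\label{lem:graph}
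Suppose that $\gamma_j\le2\omega_j$ for all $j$. Suppose also that $\gamma_j=\omega_j$ on constraint vertices, $\gamma_j\ge\omega_j$ on value vertices, and $\gamma_j\le\rho$ on record vertices. Define the score of an assignment as
\[
B-\viol+\sum_{\text{its value vertices }j}(\gamma_j-\omega_j)+\sum_{i\le N:\,u_i=1}\sigma(\gamma_{\langle i\rangle}).
\]
Then $\Psi(\gamma)$ is at most the larger of the maximum score and $\gamma_o+\sum_i\sigma(\gamma_{\langle i\rangle})$. If $\gamma_o=0$, it is at most the maximum score.
\end{lemma}

\begin{proof}
If $U$ contains an edge $e$, removing its endpoint $j$ of smaller capacity changes the objective by at least $2c_e-\gamma_j\ge0$. So an independent set $U$ attains the maximum. If $o\in U$, the other members are record vertices, which gives the second bound. If $\gamma_o=0$, we may remove $o$.

Now let $o\notin U$. If $U$ has no value vertex of $\nu$, insert $[\nu=0]$ and remove its neighbors. The removed vertices weigh at most $\omega_\nu$ in total, so nothing is lost. After these steps $U$ specifies an assignment. It contains at most one vertex of each satisfied constraint and none of a violated one, and it contains $\langle i\rangle$ only if $u_i=1$.
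\end{proof}

\subsection{Reference networks}
The input has the following coordinates; any others are unused.
\begin{itemize}
\item A \emph{private} coordinate $\be_j$ for each $j\in V$, and an \emph{edge} coordinate $\be_e$ for each $e\in E$. Write $\one_V=\sum_{j\in V}\be_j$.
\item Two \emph{banks}, named $\rec$ and $\code$, each with $2T$ coordinates indexed by $[T]\times\{+,-\}$. Their indicator vectors are $\one_\rec$ and $\one_\code$.
\item Two \emph{offset} coordinates $\be_+,\be_-$, and \emph{slack} coordinates $\bg_0,\dots,\bg_T$.
\end{itemize}
Let $\mathsf H$ be a $T\times T$ Hadamard matrix. For $t\in[T]$, let $\bs_t^\rec$ and $\bs_t^\code$ be supported on the respective bank, with entry $\pm(R/2)\mathsf H_{tl}$ at $(l,\pm)$. Put $\Gamma=2\sqrt T/R$.

For any $r\in[0,\rho]^T$ and either bank, there is a nonnegative vector on that bank with total weight exactly $\rho\Gamma$ and inner product $r_t$ with $\bs_t$ for every $t$. Indeed, $2\mathsf H^\top r/(RT)$ has $\ell_1$ norm at most $2\|r\|_2/R\le\rho\Gamma$. Place its positive and negative parts on the $+$ and $-$ coordinates, and add equal amounts to $(1,+)$ and $(1,-)$.

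Give the two endpoints of each edge opposite signs $s_{je}\in\{-1,1\}$, and let $\pi_j=4(D_j+\omega_j)$. Call a family $(\bw_j)_{j\in V}$ \emph{wired} if
\[
\bw_j=\pi_j\be_j+\sum_{e\ni j}s_{je}c_e\be_e+\bw_j^{\mathrm{bank}},
\]
where $\bw_j^{\mathrm{bank}}$ is supported on bank $\rec$ for $j\in J_\rec$, is supported on bank $\code$ for $j\in J_\code$, and is zero otherwise. For $j\in J_\rec\cup J_\code$, the \emph{reading} $r_{t,j}$ is the inner product of $\bw_j$ with the vector $\bs_t$ of its bank.

For strings $b_1,\dots,b_T\in\{0,1\}^N$, choose a wired family whose bank vectors on $J_\rec\cup J_\code$ are nonnegative with total weight $\rho\Gamma$, and whose readings are
\[
r_{t,\langle i\rangle}=\rho\,b_{t,i},\qquad r_{t,[u_l=a]}=\rho\,\one\{\Enc(b_t)_l=a\}.
\]
Put $\beta_t=(N+|b_t|)/(2NT)$ and $\beta=\sum_t\beta_t\le1$. For $\beta_0\ge0$, the \emph{reference network} is
\begin{equation}\label{eq:ref}
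f(\bx)=\sum_{j\in V}\sigma(\bw_j\cdot\bx)+\kappa\sigma(x_+)-\sigma(x_-)-\sum_{t=0}^T\beta_t\sigma(\bg_t\cdot\bx),
\qquad \kappa=k-2-\sum_j\|\bw_j\|_1 .
\end{equation}
The sum $\sum_j\|\bw_j\|_1$ does not depend on the strings. By \eqref{eq:size} it is at most $C(1+\sqrt{c_0}\,k)$, so $\kappa\ge1$. The path norm of \eqref{eq:ref} is $k-1+\beta_0+\beta$. Inserting identity layers realizes it at any depth with the same norm and width.

\subsection{The examples}
We describe an example by a label and a \emph{base point} $\bp$. Its input is the center of a cube of side two containing $\bp$, and this cube is its perturbation ball. Reference networks are nondecreasing in the private, bank and $+$ coordinates, which we call increasing. They are nonincreasing in the $-$ and slack coordinates, which we call decreasing. In unused coordinates every cube is centered at zero.

For label $-1$, the cube is centered at $\bp$ in the edge coordinates. The point $\bp$ is at its upper end in increasing coordinates and at its lower end in decreasing ones. The \emph{test points} are $\bp+\bz$ with $\bz\in\{-1,0,1\}^E$. A reference network is convex in the edge coordinates, so it attains its maximum over the cube at a test point.

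For label $+1$, we also specify a set $U\subset V$. The point $\bp$ is at the lower end of the cube in increasing coordinates and at the upper end in decreasing ones. In an edge coordinate, it is at the lower end if that entry of $\sum_{j\in U}\bw_j$ is nonnegative, and at the upper end otherwise. These entries are the same for all wired families. The only test point is $\bp$. Its slack coordinates will be zero, so every reference network has margin at least
\begin{equation}\label{eq:pos}
\sum_{j\in U}\bw_j\cdot\bp+\kappa\sigma(p_+)-\sigma(p_-).
\end{equation}

\paragraph{Frame examples.}
Let $\bq_0=-\one_V/4$ and $y_0=-1$. For $a\in[7]$, frame example $a$ has label $y_a$ and base point $\bq_a/\mu_a$, as follows.
\[
\begin{array}{ccccc}
\toprule
a&\bq_a&\mu_a&y_a&U\\
\midrule
1,\dots,4&\sum_{j\in V_a}\sum_{e\ni j}s_{je}\be_e&\sum_{j\in V_a}D_j&+1&V_a\\
5&\one_V+\one_\rec+\one_\code&\sum_j\pi_j+\rho\Gamma(N+2h)&+1&V\\
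6&\be_+&\kappa&+1&\emptyset\\
7&\be_-+\bq_0&1&-1&\\
\bottomrule
\end{array}
\]
We have $\mu_a\ge1$, $\sum_{a\le5}\mu_a=\sum_j\|\bw_j\|_1$ and $\sum_{a\le7}\mu_a=k-1$.

\paragraph{The tie-breaking example.}
The example $*$ has label $-1$ and base point $\bq_0+\bg_0+(1-\zeta)\sum_{t\ge1}\bg_t$. The number $\zeta\in(0,1/n]$ is fixed in Appendix~\ref{app:opt}. No other example depends on it.

\paragraph{Port examples.}
A \emph{port} is a vector $\bphi$ with a set of owners $J_{\bphi}$ and a value $m_{\bphi}$. The triples $(\bphi,J_{\bphi},m_{\bphi})$ are
\[
(\be_j,\{j\},\pi_j),\quad(s_{je}\be_e,\{j\},c_e),\quad(\one_\rec/\Gamma,J_\rec,\rho N),\quad(\one_\code/\Gamma,J_\code,2\rho h),
\]
for $j\in V$ and $e\ni j$. For the families used in reference networks,
\begin{equation}\label{eq:ports}
\sum_{j\in J_{\bphi}}\bw_j\cdot\bphi=m_{\bphi},\qquad\sum_{\bphi}\frac{m_{\bphi}}{\|\bphi\|_\infty}=\sum_{a\le5}\mu_a .
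\end{equation}
Each port has a positive example with $U=J_{\bphi}$ and base point
\[
\bphi-\sum_{j\notin J_{\bphi}}\be_j+\be_+/\kappa+m_{\bphi}\be_- .
\]
Each edge or bank port also has a negative example with base point $\bphi-\one_V+\be_-$.

\paragraph{Queries.}
A query is a negative example specified by $\gamma^0\in\mathbb R^V$, a vector $\bs$ on the banks, and a threshold $\vartheta\ge0$. Its base point is
\[
\bp=\sum_j\frac{\gamma_j^0-D_j}{\pi_j}\be_j+\bs+(1+\vartheta)\be_- .
\]
For any wired family, let $\gamma_j=\gamma_j^0+\bw_j\cdot\bs$. Writing a sum of ReLUs as a maximum over active sets gives
\begin{equation}\label{eq:cut}
\max_{\bz\in\{-1,0,1\}^E}\sum_j\sigma\big(\bw_j\cdot(\bp+\bz)\big)
=\max_{U\subset V}\Big\{\sum_{j\in U}(\gamma_j-D_j)+\sum_{e:\,|e\cap U|=1}c_e\Big\}=\Psi(\gamma).
\end{equation}
Let $\alpha=1/(\rho NT)$, and choose $\eta>0$ with $\eta\rho h\le\min\{\alpha\rho/2,\min_\psi\omega_\psi\}$. For each $t\in[T]$ we use the following queries. Unspecified entries of $\gamma^0$ are zero.
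\begin{itemize}
\item \emph{Cap example $t$.} Take $\gamma^0=-\rho$ on $J_\code$, $\bs=\bs_t^\code$ and $\vartheta=0$.
\item \emph{Link example $t$.} Start from $\gamma_j^0=\omega_j$ on value and constraint vertices. Add $\eta\rho$ on $J_\code$, and a further $\alpha\rho/2$ on $[u_i=0]$ for $i\le N$. Take $\bs=\alpha\bs_t^\rec-\eta\bs_t^\code$ and $\vartheta=B$. For this example only, add $\bg_t$ to the base point. This does not affect \eqref{eq:cut}.
\item \emph{Data example $(t,i)$, for $i\in[N]$.} Start from $\gamma_j^0=\omega_j$ on value vertices, constraint vertices, $o$ and $\langle i\rangle$. Add $\rho$ on the $h$ vertices $[v_l=\Enc(1_i)_l]$. Take $\bs=\bs_t^\code-\bs_t^\rec$ and $\vartheta=\tau$.
\end{itemize}
In every base point the bank coordinates have absolute value at most $R/2$, and the other coordinates are $O(1)$. So all cubes lie in $[-R,R]^d$ when $C_0$ is large.

\subsection{Probabilities and parameter checks}
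Let $A$ be the total number of port, cap and link examples, and give each of them probability $1/(100A)$. Give frame example $a$ probability $\mu_a/(100k)$, and give $*$ probability $1/(800k)$. Spread the remaining probability, which is at least $0.98$, uniformly over the $NT\ge100n$ data examples. This defines $P$. For every sample, the unobserved data examples have total probability at least $0.98\cdot0.99>0.97$.

By \eqref{eq:range}, $n\le d^2$ and $N\lesssim n/K^2$. Thus \eqref{eq:size} gives $|V|+|E|\le C(n/K^2)\log^Cd$, with $C$ independent of $C_0$. For small $c_0$ and large $C_0$ it follows that
\[
|V|+|E|+5T+3\le d,\qquad A\le 2(|V|+2|E|+2)+2T\le\frac{n}{1000\log d}.
\]
The first inequality shows that there are enough coordinates and that reference networks have width at most $d$.

Let $n_a$ and $n_*$ be the sample counts of frame example $a$ and of $*$. Let $\mathcal G$ be the event that every port, cap and link example is observed and that
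\begin{equation}\label{eq:counts}
n_*>\frac{n}{1600k},\qquad n_a\ge2\mu_an_*\quad(a\in[7]).
\end{equation}
The first requirement fails with probability at most $Ae^{-n/(100A)}\le1/(2n)$. The inequalities \eqref{eq:counts} hold if the eight counts are strictly within a factor two of their means. Each mean is at least $n/(800k)\ge(\log^{C_0}d)/800$. Chernoff's bound now shows that $\mathcal G$ has probability at least $1-1/n$.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Margins of the reference networks}

\begin{lemma}\label{lem:ref}
The network \eqref{eq:ref} has margin $\beta_0+(1-\zeta)\beta$ on example $*$. It has margin at least one on all frame, port, cap and link examples, and on every data example $(t,i)$ with $b_{t,i}=1$.
\end{lemma}

\begin{proof}
For each positive example, \eqref{eq:pos} equals one. On the cubes of frame example $7$ and of $*$, we have $\bw_j\cdot\bx\le D_j-\pi_j/4\le0$. On the cube of a negative port example, $\bw_j\cdot\bx\le2D_j+\omega_j-\pi_j\le0$. The claims for these examples follow.

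By \eqref{eq:cut}, the margin on a query is $1+\vartheta-\Psi(\gamma)$, plus $\beta_t$ for link example $t$. For a cap example, $\gamma\le0$ and so $\Psi(\gamma)=0$. In the two remaining cases, $\gamma_j-\omega_j$ lies in $[0,\rho]$ on the value vertices of input variables and is zero on other value vertices. Hence Lemma~\ref{lem:graph} applies.

For a data example with $b_{t,i}=1$, all record vertices have $\gamma_j\le0$, and $\gamma_o=\tau$. By Lemma~\ref{lem:csp}(iii), each assignment has score
\[
B-\viol+2\rho h-\rho\dist(u,\Enc(b_t))-\rho\dist(v,\Enc(1_i))\le\tau .
\]
Therefore $\Psi(\gamma)\le\tau$.

For link example $t$, we have $\gamma_o=0$, and the score is
\begin{align*}
&B-\viol+\eta\rho\dist(u,\Enc(b_t))+\frac{\alpha\rho}2\sum_{i\le N}(1-u_i+2u_ib_{t,i})\\
&\qquad=B+\beta_t+\eta\rho\dist(u,\Enc(b_t))-\viol-\frac{\alpha\rho}2\dist\big((u_i)_{i\le N},b_t\big).
\end{align*}
If both subtracted terms vanish, then $u=\Enc(b_t)$ by Lemma~\ref{lem:csp}(ii). Otherwise their sum is at least $\eta\rho h$. In both cases the score is at most $B+\beta_t$.
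\end{proof}

Take every $b_t$ to be the all-ones string, so that $\beta=1$, and take $\beta_0=0$. The reference network has norm $k$ and margin at least $1-\zeta$ on all examples. This proves part (a).

From now on, $b_{t,i}=1$ if and only if data example $(t,i)$ occurs in the sample. The numbers $\beta_t$ and $\beta$ refer to these strings.

\subsection{Rigidity of optimal networks}
Consider a network computing $f$, with path norm $\mathsf n$. For an example $a\ne*$ with label $y_a$, let $\xi'_a$ be the maximum of $\sigma(1-y_af)$ over its test points. Let $\mathcal O$ consist of the port examples, the cap examples and the observed data examples, each counted once. Define
\begin{align*}
\Phi&=\mathsf n+f(\bq_0)-(k-1)+2\sum_{a=1}^7\mu_a\xi'_a+\frac1n\sum_{a\in\mathcal O}\xi'_a,\\
\Lambda_t&=1+\max\{f(\bx):\bx\text{ is a test point of link example }t\},\qquad\Lambda=\sum_{t=1}^T\Lambda_t .
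\end{align*}
These are convex piecewise linear functions of $\mathsf n$ and finitely many values of $f$. They do not involve $\zeta$.

\begin{lemma}\label{lem:rigid}
Every network has $\Phi\ge0$. If $\Phi=0$, then $\Lambda\ge\beta$. If $\Phi=0$ and $\Lambda=\beta$, then every unobserved data example has a test point at which $f\ge1$.
\end{lemma}

\begin{proof}
\emph{Step 1: collapse to one hidden layer.}
Define the load of a signed coordinate $(c,\pm)$ as $\sum_{a=0}^7\sigma(\pm q_{a,c})$. Both signs of each edge coordinate have load one. So do the positive signs of the private, bank and offset coordinates. The negative sign of a private coordinate has load $1/2$, and all other loads are zero. Hence, for every vector $\ba$,
\begin{equation}\label{eq:load}
\sum_{a=0}^7\sigma(\ba\cdot\bq_a)\le\sum_{a=0}^7\sum_c\sigma\big((\ba)_c\,q_{a,c}\big)\le\|\ba\|_1 .
\end{equation}
Take $\ba_i$, $s_i$ and $D$ from Lemma~\ref{lem:depth}, and write
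\begin{equation}\label{eq:split}
\Phi=\Big[\mathsf n-\sum_{a=0}^7y_af(\bq_a)\Big]+\sum_{a=1}^7\big[y_af(\bq_a)-\mu_a+\mu_a\xi'_a\big]+\sum_{a=1}^7\mu_a\xi'_a+\frac1n\sum_{a\in\mathcal O}\xi'_a .
\end{equation}
The first bracket is at least $D$, by Lemma~\ref{lem:depth} and \eqref{eq:load}. The other brackets are nonnegative because $f$ is positively homogeneous. Thus
\begin{equation}\label{eq:D}
\Phi\ge D\ge0 .
\end{equation}

Suppose that $\Phi=0$. Then $D=0$, so $f(\bx)=\sum_is_i\sigma(\ba_i\cdot\bx)$ and $\sum_i\|\ba_i\|_1=\mathsf n$. All losses in \eqref{eq:split} vanish, and $y_af(\bq_a)=\mu_a$ for $a\in[7]$. Moreover, every unit satisfies
\[
\sum_{a=0}^7s_iy_a\sigma(\ba_i\cdot\bq_a)=\|\ba_i\|_1 .
\]
So both inequalities in \eqref{eq:load} are equalities for $\ba_i$. Therefore $\ba_i$ uses only signed coordinates of load one, and $s_i=y_a$ whenever $\ba_i$ and $\bq_a$ have the same nonzero sign in some coordinate.

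It follows that units with $s_i=-1$ are nonnegative multiples of $\be_-$. Units with $s_i=1$ are supported on the edge and increasing coordinates, and are nonnegative on the latter. From now on $i$ ranges over the units with $s_i=1$. The values of $f$ at $\bq_1,\dots,\bq_7$ give
\begin{equation}\label{eq:shape}
f(\bx)=\sum_i\sigma(\ba_i\cdot\bx)-\sigma(x_-),\qquad\sum_i\ba_i\cdot\be_+=\kappa,\qquad
\sum_{\bphi}\sum_i\frac{\sigma(\ba_i\cdot\bphi)}{\|\bphi\|_\infty}=\sum_{a\le5}\mu_a .
\end{equation}
In the last identity, both sides equal the total absolute weight on the private, edge and bank coordinates.

\emph{Step 2: recovering the graph.}
The positive example of a port has zero loss. Since $\sigma$ is subadditive, the first two identities in \eqref{eq:shape} give
\[
m_{\bphi}\le\sum_i\sigma\Big(\ba_i\cdot\bphi-\sum_{j\notin J_{\bphi}}\ba_i\cdot\be_j\Big)\le\sum_i\sigma(\ba_i\cdot\bphi).
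\]
Divide by $\|\bphi\|_\infty$ and sum over the ports. By \eqref{eq:ports} and \eqref{eq:shape}, equality must hold throughout for every port. Thus $\sum_i\sigma(\ba_i\cdot\bphi)=m_{\bphi}$, and a unit with $\ba_i\cdot\bphi>0$ has no private weight outside $J_{\bphi}$. Applied to the private ports, this shows that each unit has at most one nonzero private coordinate.

The negative port examples have zero loss, so $\ba_i\cdot\bphi\le\ba_i\cdot\one_V$ for every edge or bank port. Hence a unit without private weight is a multiple of $\be_+$.

Let $\bw_j$ now denote the sum of the units with positive weight on $\be_j$, with the $+$ coordinate deleted. These units use only ports owned by $j$, and they carry the entire weight of each port whose only owner is $j$. So $(\bw_j)$ is wired. By subadditivity,
\[
f(\bx)\ge\sum_j\sigma(\bw_j\cdot\bx)-\sigma(x_-)\qquad\text{whenever }x_+=0 .
\]
With $\gamma$ and $r_{t,j}$ computed from this family, \eqref{eq:cut} shows that every query satisfies
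\begin{equation}\label{eq:query}
1+\max_{\text{test points}}f\ge\Psi(\gamma)-\vartheta .
\end{equation}

\emph{Step 3: recovering the codewords.}
The left side of \eqref{eq:query} is at most zero for the queries in $\mathcal O$. For cap example $t$, the set $U=\{j\}$ gives
\[
r_{t,j}\le\rho\qquad(j\in J_\code).
\]
For an observed data example $(t,i)$, the independent set $\{o,\langle i\rangle\}$ has weight $\tau+\rho-r_{t,\langle i\rangle}$. Hence
\[
r_{t,\langle i\rangle}\ge\rho\qquad\text{whenever }b_{t,i}=1 .
\]
Let $J_t=\{[u_l=\Enc(b_t)_l]:l\in[h]\}$. By Lemma~\ref{lem:csp}(i), there is an assignment with $u=\Enc(b_t)$, $v=\Enc(0)$ and $\viol=0$. Its value vertices, its constraint vertices and the record vertices with $b_{t,i}=1$ form an independent set. Using this set in \eqref{eq:query} for link example $t$, we get
\[
\Lambda_t\ge\frac{\alpha\rho}2(N-|b_t|)+\alpha\sum_{i:\,b_{t,i}=1}r_{t,\langle i\rangle}+\eta\sum_{j\in J_t}(\rho-r_{t,j})
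\ge\beta_t+\eta\sum_{j\in J_t}(\rho-r_{t,j}).
\]
Every term of the last sum is nonnegative. Therefore $\Lambda\ge\beta$, and equality forces $r_{t,j}=\rho$ for all $t$ and all $j\in J_t$.

\emph{Step 4: the attack.}
Suppose that $\Lambda=\beta$ and $b_{t,i}=0$. By Lemma~\ref{lem:csp}(i), there is an assignment with $u=\Enc(b_t)$, $v=\Enc(1_i)$ and $\viol=0$. In data example $(t,i)$, its value and constraint vertices form an independent set of weight $B+2\rho h=\tau+2$. By \eqref{eq:query}, $f\ge1$ at some test point.
\end{proof}

\begin{lemma}\label{lem:error}
There is $H\in(0,\infty)$, independent of the sample, the width, the depth and $\zeta$, such that every network satisfies $\Lambda\ge\beta-H\Phi$.
\end{lemma}

\begin{proof}
Let $\mathcal X$ be the finite set consisting of $\bq_0$ and the test points of all examples other than $*$. For one-hidden-layer networks of arbitrary width, the pairs $(f|_{\mathcal X},\mathsf n)$ form the convex cone generated by
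\[
\big(\pm(\sigma(\ba\cdot\bx))_{\bx\in\mathcal X},\ \|\ba\|_1\big),\qquad\ba\in\mathbb R^d .
\]
For each sign, this expression is linear in $\ba$ on each of finitely many polyhedral cones covering $\mathbb R^d$. So the generated cone is polyhedral. It contains a point with $\Phi=0$, namely the reference network with its slack units removed, by Lemma~\ref{lem:ref}. The function $\Lambda$ is Lipschitz, and it is at least $\beta$ wherever $\Phi=0$. Lemma~\ref{lem:hoff} gives the claim for one hidden layer.

For a deeper network, Lemma~\ref{lem:depth} and \eqref{eq:D} give a one-hidden-layer network whose norm differs by at most $\Phi$ and whose values on $\mathcal X$ differ by at most $R\Phi$. Since $\Phi$ and $\Lambda$ are Lipschitz in these quantities, the claim follows with a larger $H$ that does not depend on the depth. Finally, take the maximum over the finitely many possible strings $(b_1,\dots,b_T)$.
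\end{proof}

\subsection{Optimality in the three training problems}\label{app:opt}
Fix $\zeta=\min\{1/n,1/(2H)\}$. For a network $\theta$, let $\xi_a$ be its adversarial hinge loss on example $a$, and define
\[
\Xi(\theta)=\xi_*+2\sum_{a=1}^7\mu_a\xi_a+\frac1n\sum_{a\in\mathcal O}\xi_a+\frac1n\sum_{t=1}^T\xi_{\mathrm{link}\,t}.
\]

\begin{lemma}\label{lem:key}
Every network satisfies $\|\theta\|+\Xi(\theta)\ge k+\zeta\beta$. If equality holds, its margin is at most $-1$ on every unobserved data example.
\end{lemma}

\begin{proof}
Let $M_t$ be the total mass of the paths starting at the slack coordinate $\bg_t$. Set all first-layer weights on slack coordinates to zero, and call the resulting function $f$. The new network has norm $\mathsf n=\|\theta\|-\sum_{t=0}^TM_t$, and
\[
|f_\theta(\bx)-f(\bx)|\le\sum_{t=0}^TM_t\,|\bg_t\cdot\bx| .
\]
Compute $\xi'_a$, $\Phi$ and $\Lambda_t$ for the new network. The test points of the frame examples and of $\mathcal O$ have zero slack coordinates, so $\xi_a\ge\xi'_a$ for these examples. For the others,
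\[
\xi_*\ge1+f(\bq_0)-M_0-(1-\zeta)\sum_{t\ge1}M_t,\qquad\xi_{\mathrm{link}\,t}\ge\Lambda_t-M_t .
\]
Using $\zeta\le1/n$ and then Lemma~\ref{lem:error}, we obtain
\[
\|\theta\|+\Xi(\theta)\ge k+\Phi+\zeta\sum_{t\ge1}(M_t+\xi_{\mathrm{link}\,t})\ge k+\Phi+\zeta\Lambda\ge k+\zeta\beta+\Phi/2 .
\]
Equality in the lemma forces $\Phi=0$ and $\Lambda=\beta$. The conclusion follows from Lemma~\ref{lem:rigid}, because $f_\theta=f$ at the test points of data examples.
\end{proof}

We now work on the event $\mathcal G$. Every example in $\Xi$ is observed, and every observed example occurs in $\Xi$. By \eqref{eq:counts} and $n_*\le n$,
\begin{equation}\label{eq:emp}
\tR_{P_n}(f_\theta)\ge\frac{n_*}{n}\,\Xi(\theta).
\end{equation}
Lemma~\ref{lem:ref} supplies two reference networks. The first, with $\beta_0=1-(1-\zeta)\beta$, has norm $k+\zeta\beta$ and empirical risk zero. The second, with $\beta_0=1-\beta$, has norm $k$ and empirical risk $(n_*/n)\zeta\beta$.

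For \eqref{eq:min}, every feasible network has $\Xi=0$, and hence norm at least $k+\zeta\beta$. The first reference network attains this value.

For \eqref{eq:pen}, we have $\lambda<n_*/n$, so
\[
\tR_{P_n}(f_\theta)+\lambda\|\theta\|\ge\lambda\big(\|\theta\|+\Xi(\theta)\big)+\Big(\frac{n_*}n-\lambda\Big)\Xi(\theta)\ge\lambda(k+\zeta\beta).
\]
The first reference network attains this value. Every solution therefore has $\Xi=0$ and norm $k+\zeta\beta$.

For \eqref{eq:con}, every feasible network satisfies
\[
\tR_{P_n}(f_\theta)\ge\frac{n_*}n\,\Xi(\theta)\ge\frac{n_*}n\big(k+\zeta\beta-\|\theta\|\big)\ge\frac{n_*}n\,\zeta\beta .
\]
The second reference network attains this value.

In all three cases solutions exist, and every solution gives equality in Lemma~\ref{lem:key}. It thus has margin at most $-1$ on a set of probability at least $0.97$. Its norm is at most $k+1\le2k$, and its empirical risk is at most $\zeta\le1/n$. Undoing the scaling proves part (b). \qed

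\section{Proofs of the remaining results}

\subsection{Proof of Theorem~\ref{thm:upper}}
The losses are bounded by $3K$, so we may assume $d\le n$. Choose a $(1/n)$-net $G$ of $[-\varepsilon,\varepsilon]^d$ with $|G|\le(2n+1)^d$. Restricting the attack to $G$ changes each loss by at most $K/n$.

Given the sample, form the set of points $X_i+\boldsymbol\delta$ with $\boldsymbol\delta\in G$. Its size $m$ satisfies $\log(2m)\lesssim d\log n\le n^2$. The class $\mathcal F=\NN(W,L,K)/(2K)$ is bounded by one on this set. If $v$ points are shattered at scale $s$, the expected supremum of the Rademacher sum on them is at least $vs/2$. Lemma~\ref{lem:rad} then gives $v\lesssim\Delta/s^2$.

Apply Lemma~\ref{lem:rv} with $\eta=1/(2\log n)$, for which $\log^\eta(2m)\lesssim1$. Together with monotonicity of covering numbers, it gives
\[
\log\mathcal N(t,\mathcal F,\|\cdot\|_\infty)\lesssim\frac{d\Delta\log^3n}{t^2},\qquad 1/n\le t\le2 .
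\]
The hinge function and the maximum over $G$ are nonexpansive. So a $t$-cover of $\mathcal F$ gives a $2Kt$-cover of the restricted losses on the sample. By Dudley's entropy integral, the empirical Rademacher complexity of the adversarial losses is at most a constant times
\[
\frac Kn+\frac K{\sqrt n}\int_{1/n}^2\frac{\sqrt{d\Delta\log^3n}}{t}\,dt\lesssim K\sqrt{\frac{d\Delta}n}\,\log^3n .
\]
Symmetrization completes the proof. \qed

\subsection{Proofs of Corollaries~\ref{cor:nat} and~\ref{cor:sample}}
Symmetrization, contraction and Lemma~\ref{lem:rad} give
\begin{equation}\label{eq:natural}
\E\sup_{f\in\bigcup_W\NN(W,L,2K)}|\cR_P(f)-\cR_{P_n}(f)|\lesssim K\sqrt{\Delta/n}.
\end{equation}
Since $\cR_{P_n}\le\tR_{P_n}$, Corollary~\ref{cor:nat} follows from Theorem~\ref{thm:lower}(b) and Markov's inequality.

For a separable $P$, every solution of \eqref{eq:min} has norm at most $K$ and empirical adversarial risk zero. Suppose that $\varepsilon K\le1/2$. By the Lipschitz property, an adversarial error at $(\bx,y)$ implies $y\widehat f_n(\bx)\le1/2$. So the adversarial error is at most $2\cR_P(\widehat f_n)$, and the first claim of Corollary~\ref{cor:sample} follows from \eqref{eq:natural} and Markov's inequality. The upper bound in the second claim follows in the same way from Theorem~\ref{thm:upper}.

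For the lower bound, apply Theorem~\ref{thm:lower} with budget $K/2$ and $n=\lfloor dK^2/(4\log^{C_0}d)\rfloor$. Its conditions hold when $C_1$ is large. The resulting distribution is separable, since $f^\circ/(1-1/n)$ has norm at most $K$. Hence $n^\star>n\ge dK^2/\log^{C_1}d$. \qed

\subsection{Proof of Proposition~\ref{prop:bag}}
Add an independent observation, so that there are $2m$ in all. Let $\bar f^{(i)}$ be the bagged estimator computed without observation $i$. Let $X_i'$ be a worst perturbation of $X_i$ for $\bar f^{(i)}$, and write $\ell_i(f)=\sigma(1-Y_if(X_i'))$. Let $I$ be a uniform $m$-subset of $[2m]$, independent of the data. Exchangeability and convexity give
\[
\E\,\tR_P(\bar f_n)=\E\frac1{2m}\sum_{i=1}^{2m}\ell_i(\bar f^{(i)})\le\E\frac1m\sum_{i\notin I}\ell_i(\widehat f_I).
\]
The right side is at most
\[
\E\frac1m\sum_{i\in I}\ell_i(\widehat f_I)+\E\sup_{f\in\NN(W,L,K)}\frac1m\Big(\sum_{i\notin I}\ell_i(f)-\sum_{i\in I}\ell_i(f)\Big).
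\]
The first term is at most the expected optimal value of \eqref{eq:con} on the subsample $I$, and hence at most $\inf_f\tR_P(f)$.

For the second term, condition on the data, which fixes the points $X_i'\in[-2,2]^d$. Generate $I$ by pairing the indices uniformly at random and choosing one member of each pair with a fair coin. Given the pairing, the term is at most the sum of two Rademacher complexities on $m$ fixed points. Contraction and Lemma~\ref{lem:rad} bound it by a constant times $K\sqrt{\Delta/m}$. \qed

\end{document}
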